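\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,float}
\usepackage[margin=1in]{geometry}
\newfloat{algorithm}{tbph}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\avg}{\frac1n\sum_i}
\begin{document}

\begin{center}\Large\bf
Gibbs Sampling with Minimal Self Transitions\\
and the Best Possible Variance Guarantee
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
A Gibbs sampling update of a discrete variable often leaves it unchanged.
Neal (2024) constructed a reversible update, ZDNAM, that makes such self
transitions as rare as they can be, and proved that, with random selection
of variables, its asymptotic variance never exceeds that of Gibbs sampling.
This theorem promises no actual reduction in variance. I find the largest
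reduction that can be promised. For conditional probabilities
$p_1\le\cdots\le p_m$, with $m\ge3$, it is the fraction $\min(p_1,\theta)$,
where $\theta$ comes from one scalar equation and is positive exactly when
$p_m<1/2$. A new reversible update, ZUNAM, achieves this reduction for all
functions and any number of variables. No transition matrix with minimal
self transitions, reversible or not, has a better guarantee. The proofs use
a classification of antithetic updates by closed polygons, which also gives
the exact trade-off between self transitions and guaranteed variance
reduction. I then show that ZDNAM is itself dominated once each variable may
keep $m$ auxiliary numbers. The resulting method preserves the target
exactly, still has minimal self transitions, and has strictly smaller
asymptotic variance than Gibbs sampling for every non-constant function. For
additive functions of independent variables, and of some dependent ones, it
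comes arbitrarily close to halving the variance, however large or peaked the
conditional distributions are.

\section{Introduction}

There are two established ways of improving Gibbs sampling for discrete
variables. One increases the probability of every move to a different value,
so that the theorem of Peskun (1973) applies (Frigessi, Hwang, and Younes
1992; Liu 1996; Tjelmeland 2004). This generally leaves some avoidable self
transitions. The other removes all avoidable self transitions (Suwa and Todo
2010; Suwa 2022), but can increase the variance of some estimates. Neal
(2024) reconciled the two aims. His ZDNAM method has minimal self
transitions and, with random selection of variables, is never worse than
Gibbs sampling. He also showed that no other reversible single-variable
method dominates it.

I will strengthen this result in two ways. The first stays within Neal's
setting, and replaces ``never worse'' by ``better by a stated factor'', with
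the best factor possible for each conditional distribution
(Theorem~\ref{th-zunam}). This needs a new method, since for ZDNAM the
factor is often exactly one. The second gets around the non-domination
result by giving each variable a small memory. This produces a method that
dominates ZDNAM while changing values with exactly the same long-run
frequencies (Theorem~\ref{th-sh}).

\section{Review of Gibbs Sampling (GS) and its modifications}

Let $\pi$ be a distribution for $x=(x_1,\ldots,x_n)$ on a finite product
space, from which states of probability zero are dropped. When updating
$x_i$, I will write $p=(p_1,\ldots,p_m)$ for its conditional distribution
given the other variables, $x_{-i}$, again omitting zero probabilities. An
\emph{update} is an $m\times m$ transition matrix, $P$, that leaves $p$
invariant. The Gibbs sampling update, $G$, has every row equal to $p$.

Choosing an update for each value of $x_{-i}$ gives a block-diagonal matrix,
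$P_i$, on the whole state space. With random selection of $i$, the chain has
transition matrix $\bar P=\avg P_i$. The matrices $G_i$ and $\bar G$ are
defined likewise, and $\bar G$ is assumed irreducible. Inner products are
those of $L^2(p)$ or $L^2(\pi)$, as appropriate, so reversible updates are
self-adjoint, and $G$ and $G_i$ are orthogonal projections. I write
$P\preceq Q$ if $\ip{f}{Pf}\le\ip{f}{Qf}$ for all $f$, and call $P$
\emph{antithetic} if $P\preceq G$.

The self transition probability of an update is $\sum_j p_jP(j,j)$. It is at
least $\max(0,2p_{\max}-1)$, and I call the update \emph{minimal} when
equality holds. When $p_{\max}\ge1/2$ there is only one minimal update (Neal
2024, Section~12). It moves from every other value to the most probable one,
and from there to each other value $k$ with probability $p_k/p_{\max}$. Its
eigenvalues are $1$, $-(1-p_{\max})/p_{\max}$, and $m-2$ zeros.

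In these terms, Neal's theorem says that ZDNAM is reversible, minimal, and
antithetic.\footnote{When $p_{\max}<1/2$, a reversible minimal update is
equivalent to a design for sampling two units without replacement, with
inclusion probabilities $2p_j$. It is antithetic when the design beats
sampling with replacement, a property studied by Gabler (1984), among
others.} The method of Frigessi, \textit{et al.}, which Neal calls UNAM, is
reversible and antithetic, and has the smallest possible second eigenvalue,
but is usually not minimal.

\section{Asymptotic variance, efficiency-dominance, and gain}

Let $v(f,\bar P)$ be the limit of $T$ times the variance of the average of
$f$ over $T$ steps of the stationary chain. One method
\emph{efficiency-dominates} another if its $v$ is no larger for any $f$. I
will take $f$ to have mean zero, and work with
\begin{equation}
 w(f,\bar P)\ =\ v(f,\bar P)+\Var(f)\ =\ 2\ip{f}{(I-\bar P)^{-1}f}.
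 \label{eq-w}
\end{equation}
The second equality holds for any stationary chain for which $I-\bar P$ is
invertible on mean-zero functions. Indeed, if $(I-\bar P)g=f$, the partial
sums of $f$ differ by a term bounded in $L^2$ from a martingale whose
increments have variance $\|g\|^2-\|\bar Pg\|^2=2\ip fg-\|f\|^2$. Reducing
$w$ by some fraction reduces $v$ by at least that fraction.

I will repeatedly use a form of Thomson's principle. Suppose $D$ is
self-adjoint and invertible on mean-zero functions, and $D\succeq\avg D_i$,
with each $D_i$ self-adjoint and non-negative. If $y=\avg y_i$ has mean
zero, with $y_i$ in the range of $D_i$, then
\begin{equation}
 \ip{y}{D^{-1}y}\ =\ \sup_g\,\big[2\ip yg-\ip{g}{Dg}\big]
 \ \le\ \avg\ip{y_i}{D_i^{-1}y_i}, \label{eq-thomson}
\end{equation}
as follows by taking the supremum separately for each $i$.

Define the \emph{gain} of an irreducible update $P$ to be the largest
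$\gamma$ for which
\begin{equation}
 (1-\gamma)(I-P)\ \succeq\ I-G. \label{eq-gain}
\end{equation}
Antithetic updates are those with non-negative gain. A reversible update
with second eigenvalue $-\lambda$ has gain $\lambda/(1+\lambda)$.

Suppose reversible updates are used, with gains $\gamma_i(x_{-i})\ge0$. Let
$g=(I-\bar G)^{-1}f$ and $u_i=(I-G_i)g$, so that $f=\avg u_i$. Then
(\ref{eq-w}) and (\ref{eq-thomson}) give
\begin{equation}
 w(f,\bar G)=\frac2n\sum_i E\big[u_i^2\big],\qquad
 w(f,\bar P)\le\frac2n\sum_i E\big[(1-\gamma_i(x_{-i}))\,u_i^2\big].
 \label{eq-local}
\end{equation}
So $w$ is reduced by at least a weighted average of the gains. With the
gains replaced by zero, this is the criterion of Mira and Geyer (1999) and
Neal and Rosenthal (2023) that Neal applies to ZDNAM.

The gain is also the most that can be guaranteed, whether or not $P$ is
reversible. To see this, let the variables be independent, each with
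distribution $p$ and updated by $P$. Choose $\phi$ with mean zero and
variance one to minimize $\ip{\phi}{(I-P)\phi}$, which is then
$1/(1-\gamma)$. For $f(x)=\prod_i\phi(x_i)$ we have $w(f,\bar G)=2$. By
Fatou's lemma, as $n\to\infty$ through even values,
\begin{equation}
 \liminf w(f,\bar P)
 \ =\ \liminf\,2\int_0^\infty\ip{\phi}{e^{-(t/n)(I-P)}\phi}^n\,dt
 \ \ge\ 2(1-\gamma). \label{eq-sharp}
\end{equation}

\section{Efficiency improvement by Polygon Modification (PM)}

Let $Q$ be any reversible antithetic update, and put
\[
 \ell_j=\sqrt{p_jQ(j,j)},\qquad L=\sum_j\ell_j .
\]
Choose Euclidean vectors $z_1,\ldots,z_m$ with $|z_j|\le\ell_j$ and
$\sum_jz_j=0$. These are the sides of a closed polygon. The corresponding
\emph{polygon modification} of $Q$ is
\begin{equation}
 P(j,k)\ =\ Q(j,k)-\frac{z_j\cdot z_k}{p_j}. \label{eq-pm}
\end{equation}
The antithetic modifications of Neal (2024) have this form with scalar
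$z_j$. The condition for a polygon with given sides to close is familiar
from work on null vectors of correlation matrices (Delorme and Poljak 1993;
Barrett and Pierce 2003). What makes it useful here is that the entries of
(\ref{eq-pm}) are automatically non-negative.

\begin{theorem}\label{th-pm}
The reversible updates $P\preceq Q$ are exactly the polygon modifications of
$Q$. Among all updates $P\preceq Q$, reversible or not, the least self
transition probability is
\begin{equation}
 \max\big(0,\ \ell_{\max}^2-(L-\ell_{\max})^2\big). \label{eq-least}
\end{equation}
\end{theorem}

To prove this, first let $P\preceq Q$ be a reversible update. The matrix
$p_j(Q(j,k)-P(j,k))$ is symmetric and positive semi-definite, so it equals
$z_j\cdot z_k$ for some vectors. Its entries sum to zero, so $\sum_jz_j=0$,
and $P(j,j)\ge0$ gives $|z_j|\le\ell_j$.

Conversely, (\ref{eq-pm}) defines a self-adjoint matrix whose rows sum to
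one, whose diagonal is non-negative, and for which $P\preceq Q\preceq G$.
The matrix $p_jp_k-p_jP(j,k)$ is therefore positive semi-definite, with
$j$th diagonal entry at most $p_j^2$. By Cauchy--Schwarz, its $(j,k)$ entry
is at most $p_jp_k$. This says that $P(j,k)\ge0$.

For the second claim we may assume $P$ is reversible, since averaging it
with its adjoint changes neither its diagonal nor its quadratic form. Its
self transition probability is then $\sum_j(\ell_j^2-|z_j|^2)$. The vector
with the largest allowed length is minus the sum of the others, so it has
length at most $L-\ell_{\max}$. This gives (\ref{eq-least}) as a lower
bound.

If $2\ell_{\max}\ge L$, the bound is attained by taking that vector to be
the scalar $-(L-\ell_{\max})$, and $z_j=\ell_j$ for the others. If
$2\ell_{\max}<L$, let $k$ be the first index with
$\ell_1+\cdots+\ell_k\ge L/2$. Split the indices into those before $k$, $k$
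itself, and those after $k$. The three totals of $\ell_j$ are positive and
at most $L/2$, so they are the sides of a (possibly flat) triangle. Cutting
these sides into pieces of lengths $\ell_j$ gives the required vectors, and
completes the proof.

Taking $Q=G$ gives $\ell_j=p_j$, and recovers the existence of a minimal
antithetic update, by a method that needs no sorting. When $p_{\max}<1/2$,
this \emph{three-group method} never moves within a group. It moves from a
group of probability $A$ to a value $k$ in a group of probability $B$ with
probability $p_k(2A+2B-1)/(2AB)$.

Theorem~\ref{th-pm} also gives the whole trade-off between gain and self
transitions. For $0\le\gamma<1$, condition (\ref{eq-gain}) says that
$P\preceq(G-\gamma I)/(1-\gamma)$. Comparing diagonals shows that this
requires $\gamma\le p_{\min}$, in which case the right side is a reversible
antithetic update. So, with $p_1\le\cdots\le p_m$, \emph{a gain of at least
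$\gamma$ is possible exactly when $\gamma\le p_1$, and the least self
transition probability compatible with it is}
\begin{equation}
 \frac1{1-\gamma}\,\max\bigg(0,\ p_m(p_m-\gamma)-
 \Big(\sum_{j<m}\sqrt{p_j(p_j-\gamma)}\Big)^2\bigg). \label{eq-tradeoff}
\end{equation}
Neal's theorem is the end of this curve at $\gamma=0$. The second-eigenvalue
result of Frigessi, \textit{et al.}\ is that the curve stops at
$\gamma=p_1$.

\section{The Zero-self UNAM (ZUNAM) method}

UNAM removes self transitions one value at a time, starting with the least
probable, and finishes with all that remain concentrated on the most
probable value. ZUNAM follows the same process only for as long as the
polygon can still be closed, and then closes it.

Order the values so that $p_1\le\cdots\le p_m$. If $p_m\ge1/2$, ZUNAM is the
unique minimal update, and I set $\theta=0$. (For $m=2$ this update has gain
$p_1$.) For the rest of this section, assume $p_m<1/2$.

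The stopping point, $\theta$, will satisfy
\begin{equation}
 \sqrt{p_m(p_m-\theta)}\ =\ \sum_{j<m}\sqrt{p_j\max(0,p_j-\theta)}.
 \label{eq-theta}
\end{equation}
If $p_{m-1}=p_m$, take $\theta=p_m$. Otherwise, the ratio of the right side
to the left is continuous and strictly decreasing on $[0,p_{m-1}]$, going
from $(1-p_m)/p_m>1$ to zero. Take $\theta$ to be the unique solution in
that interval. In both cases,
\[
 \theta\ \ge\ (1-2p_m)/(m-1)\ >\ 0,
\]
since this lower bound is less than $p_{m-1}$, and substituting it into
(\ref{eq-theta}) makes the right side at least $p_m$.

Let $s_j=\sum_{k>j}p_k$ and $t_0=1$, and for $1\le j\le m-2$ define
\begin{equation}
 h_j=t_{j-1}/s_j,\qquad t_j=t_{j-1}-p_jh_j=h_j(s_j-p_j)>0. \label{eq-rec}
\end{equation}
The \emph{$j$th UNAM row} has entry $p_kh_{\min(j,k)}$ for $k\ne j$, and
zero for $k=j$. For $0\le r\le m-2$ and $p_r\le u\le p_{r+1}$ (with
$p_0=0$), let $c=t_r/(s_r-u)$. Define $Q^{r,u}$ to have the first $r$ UNAM
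rows, and, for $j>r$,
\[
 Q^{r,u}(j,k)=\begin{cases}
 p_kh_k& k\le r,\\ c\,p_k& k>r,\ k\ne j,\\ c\,(p_j-u)& k=j.\end{cases}
\]
This matrix is non-negative and reversible. Its rows sum to one because
$\sum_{k\le j}p_kh_k=1-t_j$.

Its eigenvalues can be found as for UNAM (Frigessi, \textit{et al.}\ 1992;
Neal 2024). Let $M$ be \emph{any} reversible update with the first $r$ UNAM
rows. For $j\le r$, let $b_j$ be the function equal to $0$ before $j$, $s_j$
at $j$, and $-p_j$ after $j$. Then $Mb_j$ is zero before $j$, and equals
$-p_jh_js_j$ at $j$. By reversibility, each row after $j$ puts probability
$p_jh_j$ on $j$ and total probability $t_j$ after $j$, so there $Mb_j$
equals $p_jh_js_j-p_jt_j=p_j^2h_j$. Hence
\begin{equation}
 Mb_j=-p_jh_j\,b_j,\qquad j\le r. \label{eq-eig}
\end{equation}
The orthogonal complement of $1,b_1,\ldots,b_r$ is the space, $V_r$, of
mean-zero functions vanishing on $1,\ldots,r$, which $M$ therefore leaves
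invariant. On $V_r$, the matrix $Q^{r,u}$ acts as multiplication by $-cu$.
So $Q^{r,u}$ is antithetic.

For $r\ge1$, (\ref{eq-rec}) gives $c\ge t_r/(s_r-p_r)=h_r$. Also,
$c=h_{r+1}$ when $u=p_{r+1}$ and $r<m-2$. It follows that
\begin{equation}
 p_1h_1\ \le\ \cdots\ \le\ p_rh_r\ \le\ cu. \label{eq-order}
\end{equation}

Now let $r$ be the number of $j$ with $p_j<\theta$, which is at most $m-2$.
The ZUNAM update is the polygon modification of $Q^{r,\theta}$ with scalars
$z_j=\ell_j$ for $j<m$ and $z_m=-\ell_m$. Since
$\ell_j^2=c\,p_j\max(0,p_j-\theta)$, these sum to zero by (\ref{eq-theta}).
Algorithm~\ref{alg-zunam} computes one row. After sorting and solving for
$\theta$, it takes time proportional to $m$.

\begin{algorithm}[t]
\begin{tabbing}
\hspace{0.5in}\=\hspace{0.75in}\=\kill
\>{\bf Input:}\>Probabilities $p_1\le\cdots\le p_m<1/2$, and the current
value, $j$\\
\>{\bf Output:}\>ZUNAM transition probabilities, $P(j,k)$, for
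$k=1,\ldots,m$\\[5pt]
\>Set $\theta$ to $p_m$ if $p_{m-1}=p_m$; otherwise solve (\ref{eq-theta})
by bisection\\
\>Set $r$ to the number of $k$ with $p_k<\theta$\\
\>Compute $h_1,\ldots,h_r$ and $t_r$ from (\ref{eq-rec})\\
\>Set $c$, and also $h_{r+1},\ldots,h_m$, to $t_r/(s_r-\theta)$\\
\>Set each $z_k$ to $\sqrt{c\,p_k\max(0,p_k-\theta)}$, then negate $z_m$\\
\>Set $P(j,j)$ to $0$, and for $k\ne j$ set $P(j,k)$ to
$p_kh_{\min(j,k)}-z_jz_k/p_j$
\end{tabbing}
\caption{One row of the ZUNAM transition matrix.}\label{alg-zunam}
\end{algorithm}

As an example, take $p=(0.1,0.2,0.3,0.4)$, for which $\theta\approx0.146$
and $r=1$. Then
\[
P_{\rm ZDNAM}=\begin{bmatrix}
0&0&\frac13&\frac23\\[3pt]0&0&\frac13&\frac23\\[3pt]
\frac19&\frac29&0&\frac23\\[3pt]\frac16&\frac13&\frac12&0\end{bmatrix},
\qquad
P_{\rm ZUNAM}=\begin{bmatrix}
0&\frac29&\frac39&\frac49\\[3pt]\frac19&0&\frac29&\frac69\\[3pt]
\frac19&\frac4{27}&0&\frac{20}{27}\\[3pt]\frac19&\frac39&\frac59&0
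\end{bmatrix}.
\]
Apart from $1$, the eigenvalues are $0$, $-1/3$, $-2/3$ for ZDNAM, and
approximately $-0.111$, $-0.172$, $-0.717$ for ZUNAM. The gains are $0$ and
$1/10$. UNAM also has gain $1/10$, but with self transition probability
$4/63$.

\section{Optimality of ZUNAM}

\begin{theorem}\label{th-zunam}
Let $m\ge3$, and let $\gamma^*(p)=\min(p_1,\theta)$.
\begin{enumerate}
\item[(a)] ZUNAM is reversible and minimal, and has gain $\gamma^*(p)$.
\item[(b)] With eigenvalues listed in non-increasing order, every other
reversible minimal update has a lexicographically larger list than ZUNAM.
\item[(c)] If $\gamma^*\ge\gamma$ for all the conditional distributions of
$\pi$, then using ZUNAM gives
\[
 w(f,\bar P)\ \le\ (1-\gamma)\,w(f,\bar G)\qquad\text{for all } f.
\]
For any irreducible minimal update for $p$, reversible or not, and any
$\gamma>\gamma^*(p)$, this inequality fails for some $n$ and $f$ when the
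variables are independent with distribution $p$.
\end{enumerate}
\end{theorem}

When $p_m\ge1/2$, parts (a) and (b) hold because the minimal update is
unique and has second eigenvalue zero. So suppose $p_m<1/2$, and let $P$ be
the ZUNAM update.

By Theorem~\ref{th-pm}, $P$ is a reversible update, and its diagonal is zero
by construction. The difference $Q^{r,\theta}-P$ is non-negative, of rank at
most one, with range in $V_r$. If it is non-zero, then $p_{m-1}<p_m$. Each
term on the right of (\ref{eq-theta}) is then smaller than the left side, so
at least two are non-zero, and $V_r$ has dimension at least two. In either
case, the largest eigenvalue of $P$ on $V_r$ is $-c\theta$. By
(\ref{eq-eig}) and (\ref{eq-order}), the second eigenvalue of $P$ is
$-p_1/(1-p_1)$ if $r\ge1$, and $-\theta/(1-\theta)$ if $r=0$. This proves
(a).

For (b), let $P'$ be a reversible update with zero diagonal, whose list is
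lexicographically no larger than that of $P$. I will show that $P'=P$.
Suppose that $P'$ has the first $j$ UNAM rows, for some $j\le r$, as it
trivially does for $j=0$. Put $u=p_{j+1}$ if $j<r$, and $u=\theta$ if $j=r$.

By (\ref{eq-eig}), the matrices $P'$, $P$, and $Q^{j,u}$ agree on
$1,b_1,\ldots,b_j$. Deleting common eigenvalues preserves the lexicographic
order of two lists. So the largest eigenvalue of $P'$ on $V_j$ is at most
that of $P$ on $V_j$. By (\ref{eq-order}), the latter is the scalar by which
$Q^{j,u}$ acts on $V_j$. Hence $P'\preceq Q^{j,u}$.

By Theorem~\ref{th-pm}, $P'$ is a polygon modification of $Q^{j,u}$. Since
its diagonal is zero, its vectors $z'_k$ have the greatest lengths allowed.
If $j<r$, then $Q^{j,u}(j+1,j+1)=0$, so $z'_{j+1}=0$. Row $j+1$ of $P'$ is
therefore that of $Q^{j,u}$, which is the next UNAM row, and the induction
continues. If $j=r$, then $|z'_m|=\sum_{k<m}|z'_k|$ by (\ref{eq-theta}).
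Equality in the triangle inequality forces $z'_k=z_ke$ for one unit vector
$e$, so $P'=P$.

The first half of (c) follows from (a) and (\ref{eq-local}). For the second
half, averaging a minimal update with its adjoint gives a reversible minimal
update with the same gain. By (b), this gain is at most $\gamma^*(p)$, and
(\ref{eq-sharp}) finishes the proof.

\section{The Soft Herding (SH) method}

ZUNAM has a better guarantee than ZDNAM, but when they differ neither
dominates the other. Moreover, when $p_{\max}\ge1/2$ there is no choice of
minimal update at all. To go further, I will let each variable remember
which of its values have lately been visited too often.

Feedback of this kind is used in herded Gibbs sampling (Bornn, \textit{et
al.}\ 2013), which keeps weights for every configuration of a variable's
neighbors. It is also used in self-repellent walks (Doshi, Hu, and Eun
2023), which keep a count for every state, and in their constant-memory
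relatives (Hu, \textit{et al.}\ 2026). Lifted chains that improve on a
reversible chain are studied by Neal (2004), Andrieu and Livingstone (2021),
and Barboni, Grazzi, and Zanella (2026). The aim here is a method that keeps
one number per value of each variable, preserves $\pi$ exactly, has minimal
self transitions, and cannot do harm for any target or function.

Give variable $i$ a vector $q_i$, with one coordinate in $(-1,1)$ for each
of its values. Under the extended target, all these coordinates are uniform,
and independent of each other and of $x$. Fix $0<\eps\le1/8$, and start from
any reversible antithetic update $P$, such as ZDNAM or ZUNAM. Put
\[
 K=G-P,\qquad N=K(I+K)^{-1}.
\]
The eigenvalues of $K$ lie in $[0,1]$, and $GK=KG=0$. Since
$0\preceq N\preceq K$, the matrix $p_jN(j,k)$ is positive semi-definite with
diagonal entries at most $p_j^2$, so $|N(j,k)|\le p_k$. With $e_k$ the $k$th
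coordinate vector, define
\[
 a(j,k)\ =\ \eps\,\big[e_k-p+N(j,\cdot)-N(k,\cdot)\big].
\]
These vectors satisfy
\begin{equation}
 |a(j,k)|_1\le4\eps,\qquad \sum_kP(j,k)\,a(j,k)=0,\qquad
 a(j,k)+a(k,j)=\eps\,(e_j+e_k-2p). \label{eq-a}
\end{equation}
The middle identity holds because $(I-P)N=(I+K)N=G-P$.

For a vector $a$ with $|a|_1\le1/2$, define a map $\Psi_a$ of the cube by
\begin{equation}
 \Psi_a(q)_l=q_l-\frac{\alpha_l}2(1-q_l^2),\qquad
 \alpha_l=\frac{a_l}{1+\sum_{l'<l}a_{l'}q_{l'}}. \label{eq-psi}
\end{equation}
Here $|\alpha_l|\le1/2$. Relative to the uniform distribution, the density
$1+a\cdot q$ factors as $\prod_l(1+\alpha_lq_l)$, and (\ref{eq-psi}) applies
the successive conditional distribution functions, rescaled to $(-1,1)$
(Rosenblatt 1952). So $\Psi_a$ is a bijection that carries the density
$1+a\cdot q$ to the uniform density. It can be inverted one coordinate at a
time, by solving quadratics.

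\begin{algorithm}[t]
\begin{tabbing}
\hspace{0.5in}\=\hspace{0.3in}\=\hspace{0.45in}\=\kill
\>{\bf Input:}\>\>A reversible antithetic update, $P$, and $\eps\in(0,1/8]$\\
\>\>\>The current value, $j$, and memory, $q$, of the selected variable\\
\>{\bf Output:}\>\>A new value, $k$, and memory, $q'$\\[5pt]
\>With probability $\eta=\eps^3$:\\
\>\>Draw $k$ with probabilities $P(j,k)$, and draw $q'$ uniformly\\
\>Otherwise:\\
\>\>Draw $k$ with probabilities $P(j,k)\,(1+a(j,k)\cdot q)$\\
\>\>Set $q'$ to $\Psi_{-a(k,j)}^{-1}\big(\Psi_{a(j,k)}(q)\big)$
\end{tabbing}
\caption{One Soft Herding update.}\label{alg-sh}
\end{algorithm}

Algorithm~\ref{alg-sh} gives the SH update. Its probabilities are
non-negative and sum to one by (\ref{eq-a}). Memory coordinates for values
of conditional probability zero are left alone, except when the memory is
redrawn. Given a row of $P$, the work is proportional to $m$, plus three
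multiplications of a vector by $N$. These also take time proportional to $m$
if $K$ has rank at most two, as it does for the three-group method, and for
the minimal update when $p_{\max}\ge1/2$.

Write $U_i$ for the second branch of the algorithm applied to variable $i$,
and $E_i$ for redrawing $q_i$. The whole chain is
\[
 \bar U=\avg\big[(1-\eta)\,U_i+\eta\,P_iE_i\big].
\]

To check invariance, draw $(j,k)$ with probabilities $p_jP(j,k)$, draw $y$
uniformly from the cube, and set
\[
 q=\Psi_{a(j,k)}^{-1}(y),\qquad q'=\Psi_{-a(k,j)}^{-1}(y).
\]
The density of $(j,k,q)$ is $p_jP(j,k)(1+a(j,k)\cdot q)$. By (\ref{eq-a}),
$(j,q)$ has the extended target distribution, and $(k,q')$ is obtained from
it by $U_i$. The construction is unchanged if we swap $(j,q)$ with $(k,q')$
and replace $\eps$ by $-\eps$. So $(k,q')$ also has the extended target
distribution, and
\begin{equation}
 U_i^*\ \text{ is }\ U_i\ \text{ with $\eps$ replaced by $-\eps$}.
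 \label{eq-adj}
\end{equation}
This also shows that, in equilibrium, moves from $j$ to $k$ occur with
probability $p_jP(j,k)$, just as they do without memory. In particular,
\emph{SH has minimal self transitions whenever $P$ does}.

\section{Efficiency-dominance for Soft Herding}

Let $\E(g)=\ip{g}{(I-\bar G)g}$. Call a function $c$ \emph{additive} if
$c(x)=\sum_ic_i(x_i)$, and for such a representation put
$|c|^2=\avg\sum_kc_i(k)^2$.

\begin{theorem}\label{th-sh}
Let the $P_i$ be reversible and antithetic, and let $0<\eps\le1/8$. Let $f$
be a non-constant function of $x$ with mean zero, and let
$g=(I-\bar G)^{-1}f$, so that $w(f,\bar G)=2\E(g)$.
\begin{enumerate}
\item[(a)] We have $w(f,\bar U)\le w(f,\bar P)$. The inequality is strict
unless $w(f,\bar P)=\frac12w(f,\bar G)$. In all cases,
$w(f,\bar U)<w(f,\bar G)$.
\item[(b)] There is an absolute constant $C$ such that, for every additive
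$c$,
\[
 w(f,\bar U)\ \le\ (1+\eps)\big[\E(g)+\E(g-c)\big]+C\eps\,|c|^2 .
\]
\end{enumerate}
\end{theorem}

The exception in (a) arises only when $\bar P$ is already as good for $f$ as
a reversible single-variable method can be, since always
$I-P_i\preceq2(I-G_i)$. The algorithm does not use $f$ or $c$, and $C$ does
not depend on $n$, $m$, or $\pi$.

The proof compares $\bar U$ with its reversible part, as in Chen and Hwang
(2013), using a variational bound of a standard kind (Komorowski, Landim,
and Olla 2012). Write $I-\bar U=D+A$, where $D$ is self-adjoint and
$A=(\bar U^*-\bar U)/2$. By (\ref{eq-adj}), $D$ acts as $I-\bar P$ on
functions of $x$. Since $U_i$ is a contraction and $P_i\preceq G_i$,
\begin{equation}
 D\ \succeq\ \frac\eta n\sum_i(I-G_iE_i). \label{eq-coercive}
\end{equation}
The right side is $\eta(I-\bar G)$ on functions of $x$, and is at least
$\eta/n$ on their orthogonal complement. So $D$ and $D+A$ are invertible on
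mean-zero functions, and (\ref{eq-w}) applies. Put
$\|y\|_-^2=\ip{y}{D^{-1}y}$.

Let $\tilde g=(D+A)^{-1}f$, and let $H$ have mean zero and be orthogonal to
$f$. Then
\[
 \ip{\tilde g}{D\tilde g}=\ip{f}{\tilde g}=\ip{f+(D-A)H}{\tilde g}.
\]
Cauchy--Schwarz, together with $\ip{f-AH}{H}=0$, now gives
\begin{equation}
 \tfrac12w(f,\bar U)\ \le\ \|f+(D-A)H\|_-^2\ =\ \|f-AH\|_-^2+\ip{H}{DH}.
 \label{eq-var}
\end{equation}

Taking $H=0$ gives the inequality in (a). If equality holds, then
$D\tilde g=f$, so $\tilde g$ is a function of $x$ and $A\tilde g=0$. Now
$A\tilde g$ is linear in the memory coordinates, so each of its coefficients
must vanish. That is, in every block, and for every $j$,
\begin{equation}
 \sum_kP(j,k)\,a(j,k)\,\tilde g(k)=0. \label{eq-vanish}
\end{equation}
Let $u=(I-G)\tilde g$ in this block, and let $b=(I+K)u$, for which
$(I-G-N)b=u$. Then $b\cdot a(j,k)=\eps\,[u(k)+Nb(j)]$, which by (\ref{eq-a})
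equals $\eps\,[u(k)-Pu(j)]$. Taking the dot product of (\ref{eq-vanish})
with $b$ shows that $u$ has variance zero under $P(j,\cdot)$. Averaging over
$j$ gives $\|Pu\|=\|u\|$.

The eigenvalues of $P$ on mean-zero functions lie in $[-1,0]$, so $Pu=-u$.
Hence $f=(I-\bar P)\tilde g=2(I-\bar G)\tilde g$, and
$w(f,\bar P)=\frac12w(f,\bar G)$. Since $w(f,\bar P)\le w(f,\bar G)$ and
$w(f,\bar G)>0$, this proves all of (a).

For (b), let $\Lambda(q)=\log((1+q)/(1-q))$, which has mean zero and finite
variance when $q$ is uniform. Take
\[
 H=\frac1{2\eps}\sum_i\sum_kc_i(k)\,\Lambda(q_{ik}),\qquad
 d_i=\tfrac12(I-G_i)c,\qquad \beta_i=\max_k|c_i(k)|.
\]
Below, $C$ and the constants implied by $O(\cdot)$ are absolute. Uniformly
in $q\in(-1,1)$ and $|\alpha|\le1/2$,
\[
 \Lambda\big(q-\tfrac\alpha2(1-q^2)\big)-\Lambda(q)
 =\log\frac{1-\alpha(1-q)/2}{1+\alpha(1+q)/2}
 =-\alpha+\tfrac12\alpha^2q+O(|\alpha|^3).
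\]
Expanding $\alpha_l$ in (\ref{eq-psi}), we get, for $|a|_1\le4\eps$,
\[
 \Lambda(\Psi_a(q)_l)-\Lambda(q_l)=-a_l+R_l(a,q)+O(\eps^2|a_l|),
\]
where $R_l(a,q)=a_l\big(\sum_{l'<l}a_{l'}q_{l'}+a_lq_l/2\big)$ is even in
$a$.

Apply this to both maps in Algorithm~\ref{alg-sh}. Since
$|q'-q|_\infty=O(\eps)$, we may replace $q'$ by $q$ in $R_l$, within the
stated error. By the last identity in (\ref{eq-a}), a move from $j$ to $k$
under $U_i$ (upper sign) or $U_i^*$ (lower sign) changes $H$ by
\begin{equation}
 \mp\big(d_i(j)+d_i(k)\big)+\xi+O(\eps^2\beta_i). \label{eq-change}
\end{equation}
Here $\xi=c_i\cdot[R(a(j,k),q)-R(a(k,j),q)]/(2\eps)$ is $O(\eps\beta_i)$,
and is the same for both signs. The probability of this move is
$P(j,k)(1\pm a(j,k)\cdot q)$. The terms of first order in $\eps$ therefore
cancel in $(U_i^*-U_i)H$, leaving
\begin{equation}
 AH=\avg(I+P_i)d_i+\rho,\qquad \rho=\avg\rho_i,\qquad
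 |\rho_i|\le C\eps^2\beta_i. \label{eq-AH}
\end{equation}
Also $G_iE_i\rho_i=0$, because $G_id_i=0$, and because $U_i$ and $U_i^*$
preserve the conditional distribution of $(x_i,q_i)$ given everything else.

Next, $\ip{H}{DH}$ is half the mean squared change in $H$ over one step.
Redrawing the memory contributes $O(\eta|c|^2/\eps^2)$ to this. Since
$(j,k)$ has distribution $p_jP(j,k)$, (\ref{eq-change}) gives
\begin{equation}
 \ip{H}{DH}\ \le\ \avg\ip{d_i}{(I+P_i)d_i}+C\eps|c|^2. \label{eq-DH}
\end{equation}

Put $u_i=(I-G_i)g$, $y_i=u_i-(I+P_i)d_i$, and $y=\avg y_i$, so that
$f-AH=y-\rho$. From (\ref{eq-thomson}) and (\ref{eq-coercive}),
\[
 \|\rho\|_-^2\ \le\ \frac1{\eta n}\sum_i\|\rho_i\|^2\ \le\ C\eps|c|^2.
\]
The function $g'=D^{-1}y$ depends only on $x$, and $\E(g')\le\|y\|_-^2$
because the $P_i$ are antithetic. Hence
\[
 |\ip{g'}{\rho}|=\Big|\avg\ip{(I-G_i)g'}{\rho_i}\Big|
 \ \le\ C\eps^2|c|\,\|y\|_- .
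\]
These two bounds show that
\begin{equation}
 \|f-AH\|_-^2\ \le\ (1+\eps)\|y\|_-^2+C\eps|c|^2. \label{eq-rem}
\end{equation}

Finally, let $K_i=G_i-P_i$. The functions $u_i$, $d_i$, and $y_i$ lie in the
null space of $G_i$, on which $P_i=-K_i$. By (\ref{eq-thomson}),
$\|y\|_-^2\le\avg\ip{y_i}{(I+K_i)^{-1}y_i}$. For $0\le\kappa\le1$,
\[
 (1-\kappa)d^2+\frac{(u-(1-\kappa)d)^2}{1+\kappa}
 \ =\ \frac{u^2}2+\frac{1-\kappa}{1+\kappa}\,\frac{(u-2d)^2}2
 \ \le\ \frac{u^2+(u-2d)^2}2 .
\]
Applying this in an orthonormal eigenbasis of $K_i$, and using
$u_i-2d_i=(I-G_i)(g-c)$, gives
\[
 \|y\|_-^2+\avg\ip{d_i}{(I+P_i)d_i}\ \le\ \tfrac12\big[\E(g)+\E(g-c)\big].
\]
Together with (\ref{eq-var}), (\ref{eq-DH}), and (\ref{eq-rem}), this proves
(b).

\section{Comparisons on simple distributions}

ZDNAM has gain zero whenever $m\ge4$ and $p_3\ge p_1+p_2$. Its construction,
which starts from the most probable value, then stops before separating the
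two least probable values (Neal 2024, Section~9). These values have
identical rows, so zero is an eigenvalue. The gain of ZUNAM is positive
whenever $p_m<1/2$.

Consider the four-valued Potts model with $b=-0.4$ from Neal's experiments.
A value shared by $k$ of the four neighbors has weight $e^{-0.4k}$, so there
are five patterns to consider:
\begin{center}
\begin{tabular}{l|ccccc}
Neighbor counts&$1,1,1,1$&$2,1,1,0$&$2,2,0,0$&$3,1,0,0$&$4,0,0,0$\\\hline
Gain of ZUNAM&0.250&0.161&0.155&0.101&0.063
\end{tabular}
\end{center}
In each case the gain is $p_1$, the largest possible even without the
requirement of minimality. This is because the top two probabilities are
tied in four patterns, and in the second pattern the right side of
(\ref{eq-theta}) exceeds the left at $p_1$. By (\ref{eq-local}), ZUNAM
reduces the asymptotic variance of every function by more than $6\%$, on a
lattice of any size, with no self transitions. ZDNAM has gain zero in the
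third and fourth patterns.

For SH, suppose that each $G_i$ maps additive functions to additive
functions. If $f$ is additive then so is $g$, and Theorem~\ref{th-sh}(b)
with $c=g$ gives
\[
 \limsup_{\eps\to0}\ w(f,\bar U)\ \le\ \tfrac12\,w(f,\bar G).
\]
This covers independent variables with any distributions. It also covers the
dependent indicators of a mixture model under a Dirichlet prior, before data
are seen, since their conditional probabilities are affine in the counts of
the other indicators.

For independent variables, let $f=\phi(x_1)$, where $\phi$ has mean zero and
vanishes at a value of probability at least $1/2$. The unique minimal update
has $P\phi=0$. So every minimal method without memory has exactly the
variance of Gibbs sampling, while SH nearly halves $w$. The factor $1/2$
cannot be improved by any method in which each variable evolves with its own
private memory, only when selected. If $W$ is the transition operator of the
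first variable and its memory, then (\ref{eq-w}) gives
$w(f)=n\,w(\phi,W)\ge n\Var(\phi)$, compared with $2n\Var(\phi)$ for Gibbs
sampling.

\section{Conclusions}

With random selection of variables and no memory, the best variance
guarantee compatible with minimal self transitions is the gain
$\min(p_1,\theta)$ of ZUNAM. When this is less than $p_1$,
formula~(\ref{eq-tradeoff}) says how many self transitions must be accepted
to do better. The gain is small when some value is rare, but
Theorem~\ref{th-zunam}(b) shows that ZUNAM is then also best for each later
eigenvalue, given the earlier ones.

With a small memory, ZDNAM and ZUNAM can both be dominated without adding
any self transitions. For a single chosen function, variance reductions of
this kind can also be sought with control variates (Dellaportas and
Kontoyiannis 2012). SH obtains them for plain averages of all functions at
once, with no coefficients to estimate. Its memory changes slowly when
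$\eps$ is small, so long runs may be needed before the asymptotic benefit
appears. I have not assessed either method by simulation.

Like Neal's theorem, all these results assume random selection of variables.
Some restriction on the scan is unavoidable. As he points out, for three
independent fair coins the minimal update always flips, and a sequential
scan of flips fails to reach some states.

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Andrieu, C.\ and Livingstone, S.\ (2021) ``Peskun--Tierney ordering
for Markovian Monte Carlo: Beyond the reversible scenario'', \textit{Annals
of Statistics}, vol.~49, pp.~1958--1981.
\item Barboni, R., Grazzi, S., and Zanella, G.\ (2026) ``Hamiltonian
dynamics for sampling on discrete spaces'', arXiv:2608.17961.
\item Barrett, W.\ and Pierce, S.\ (2003) ``Null spaces of correlation
matrices'', \textit{Linear Algebra and its Applications}, vol.~368,
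pp.~129--157.
\item Bornn, L., Chen, Y., de Freitas, N., Eskelin, M., Fang, J., and
Welling, M.\ (2013) ``Herded Gibbs sampling'', arXiv:1301.4168.
\item Chen, T.-L.\ and Hwang, C.-R.\ (2013) ``Accelerating reversible Markov
chains'', \textit{Statistics and Probability Letters}, vol.~83,
pp.~1956--1962.
\item Dellaportas, P.\ and Kontoyiannis, I.\ (2012) ``Control variates for
estimation based on reversible Markov chain Monte Carlo samplers'',
\textit{Journal of the Royal Statistical Society B}, vol.~74, pp.~133--161.
\item Delorme, C.\ and Poljak, S.\ (1993) ``Combinatorial properties and the
complexity of a max-cut approximation'', \textit{European Journal of
Combinatorics}, vol.~14, pp.~313--333.
\item Doshi, V., Hu, J., and Eun, D.~Y.\ (2023) ``Self-repellent random
walks on general graphs: Achieving minimal sampling variance via nonlinear
Markov chains'', \textit{Proceedings of the 40th International Conference on
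Machine Learning}.
\item Frigessi, A., Hwang, C.-R., and Younes, L.\ (1992) ``Optimal spectral
structure of reversible stochastic matrices, Monte Carlo methods and the
simulation of Markov random fields'', \textit{Annals of Applied
Probability}, vol.~2, pp.~610--628.
\item Gabler, S.\ (1984) ``On unequal probability sampling: Sufficient
conditions for the superiority of sampling without replacement'',
\textit{Biometrika}, vol.~71, pp.~171--175.
\item Hu, J., Chen, L., Kim, G., Choi, J., Han, B., and Eun, D.~Y.\ (2026)
``Score-repellent Monte Carlo: Toward efficient non-Markovian sampler with
constant memory in general state spaces'', arXiv:2604.22948.
\item Komorowski, T., Landim, C., and Olla, S.\ (2012) \textit{Fluctuations
in Markov Processes}, Springer.
\item Liu, J.~S.\ (1996) ``Peskun's theorem and a modified discrete-state
Gibbs sampler'', \textit{Biometrika}, vol.~83, pp.~681--682.
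\item Mira, A.\ and Geyer, C.~J.\ (1999) ``Ordering Monte Carlo Markov
chains'', Technical Report 632, School of Statistics, University of
Minnesota.
\item Neal, R.~M.\ (2004) ``Improving asymptotic variance of MCMC
estimators: Non-reversible chains are better'', arXiv:math/0407281.
\item Neal, R.~M.\ (2024) ``Modifying Gibbs sampling to avoid self
transitions'', arXiv:2403.18054.
\item Neal, R.~M.\ and Rosenthal, J.~S.\ (2023) ``Efficiency of reversible
MCMC methods: Elementary derivations and applications to composite
methods'', arXiv:2305.18268.
\item Peskun, P.~H.\ (1973) ``Optimum Monte-Carlo sampling using Markov
chains'', \textit{Biometrika}, vol.~60, pp.~607--612.
\item Rosenblatt, M.\ (1952) ``Remarks on a multivariate transformation'',
\textit{Annals of Mathematical Statistics}, vol.~23, pp.~470--472.
\item Suwa, H.\ (2022) ``Reducing rejection exponentially improves Markov
chain Monte Carlo sampling'', arXiv:2208.03935.
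\item Suwa, H.\ and Todo, S.\ (2010) ``Markov chain Monte Carlo method
without detailed balance'', arXiv:1007.2262.
\item Tjelmeland, H.\ (2004) ``Using all Metropolis-Hastings proposals to
estimate mean values'', Statistics Preprint 4/2004, Norwegian University of
Science and Technology.
\end{description}

\end{document}
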